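# Stable Throughput and Unbounded Delay of Large Symmetric 1-Persistent CSMA Networks with Exponential Backoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes slotted 1-persistent CSMA with $n$ identical buffered nodes, Bernoulli inputs of aggregate rate $\lambda$, propagation delay $a$, and exponential backoff with retransmission factor $q$ and no cut-off. No independence among the buffers is assumed. Time tends to infinity first, and then $n$. For $1/2\le q<1$, we prove that the throughput tends to $\lambda$ if and only if $\lambda\le q/(q+a)$. The same proof covers slotted Aloha, where the threshold for binary exponential backoff is exactly $1/2$. For $q<1/2$, we obtain the same necessary condition and a sufficient condition within an explicit factor of it. We also prove that, for every $q$ and every $\lambda>0$, the mean delay is infinite once $n$ is large.

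## 1 Introduction

In a 1-persistent CSMA (1P-CSMA) network, a node sends a fresh head-of-line (HOL) packet as soon as it finds the channel free. Under exponential backoff, a packet that has collided $b$ times takes each later opportunity with probability $q^b$. Two questions about a large network of this kind are basic: how much of the offered traffic is delivered, and whether the mean delay is finite.

Kleinrock and Tobagi [2] computed the throughput of 1P-CSMA for Poisson attempts, and Bianchi [3] treated backoff by a decoupling approximation. Assuming independent buffers, Lee and Dai [4] for Aloha, and Wong, Yin and Lee [1] for 1P-CSMA, distinguished a *stable throughput region*, where output equals input, from a smaller *bounded delay region*. The analysis in [1] predicts that the first region survives as $n\to\infty$, and it attributes the gap between the two regions to the capture effect.

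Rigorous results concern the slotted Aloha channel. Without buffers and with an infinite population, binary exponential backoff is unstable at every positive rate [5], as is every other backoff protocol [6]. With $n$ buffers, Goodman, Greenberg, Madras and March [7] proved that binary exponential backoff is positive recurrent at rates $n^{-O(\log n)}$. Al-Ammal, Goldberg and MacKenzie [8] improved this to rates of order $n^{-3/4-\delta}$. Håstad, Leighton and Rogoff [9] proved instability above $1/2$ for large $n$. Saturated networks are studied in [10], [11], and [10] also treats queues when first attempts are made with probability below $q$. We know of no earlier proof that the buffered protocol with immediate first attempts delivers its traffic at a rate independent of $n$.

We answer both questions for the exact Markov chain with identical nodes. For $q\ge1/2$, the long-run throughput tends to $\lambda$ as $n\to\infty$ precisely when $\lambda\le q/(q+a)$. For $a=0.1$ and $q=1/2$ this threshold is $5/6$, whereas the throughput curve of [1], [2] never exceeds about $0.47$. On the Aloha channel, the value $1/2$ from [9] is attained in the sense of throughput. In contrast, no positive rate lies in the bounded delay region of all large networks.

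The threshold comes from a self-regulation of the protocol. Almost all buffers are nonempty, and this forces the fraction of busy transmission opportunities to be at least $q$. We show that the fraction can exceed $q$ only through captures by deeply backed-off nodes, and that below the threshold these nodes never hold enough packets. We borrow the potential $q^{-b}$ from [9] and the jamming mechanism from [5]. Permanent capture in a saturated network was proved in [10], and the comparison of the busy probability with $q$ also appears in [11].

Section 2 defines the chain and states the theorems. Section 3 studies the input buffers, and section 4 derives a fluid model. Section 5 proves the theorems, and section 6 concludes. Two deterministic computations are given in the appendices.

## 2 Markov Chain of the Network

Node $i$ has queue length $Q_i$ and phase $b_i$, with $b_i=0$ when $Q_i=0$. In each *step*, every nonempty node transmits independently with probability $q^{b_i}$, where $0<q<1$. A sole transmitter delivers one packet and returns to phase 0. If several nodes transmit, each increases its phase by one.

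An idle step lasts $\sigma_0$. A busy step lasts $\sigma_1$, an integer multiple of $\sigma_0$. In each mini-slot of length $\sigma_0$, each node independently receives a packet with probability $\lambda\sigma_0/n<1$, available from the next step on. The network starts empty.

The protocol of [1] has $\sigma_0=a$ and $\sigma_1=1+a$, with $1/a$ an integer. Slotted Aloha has $\sigma_0=\sigma_1=1$. Put
$$h=1-q,\qquad \gamma=\frac qh,\qquad \sigma(\beta)=(1-\beta)\sigma_0+\beta\sigma_1,\qquad \lambda^*=\frac q{\sigma(q)},$$
$$\Lambda(q)=\sup_{x>0}\frac{\sum_{k\in\mathbb Z}(xq^k)^2e^{-xq^k}}{\sum_{k\in\mathbb Z}xq^ke^{-xq^k}} .$$
Thus $\lambda^*=q/(q+a)$ for 1P-CSMA and $\lambda^*=q$ for Aloha. Appendix 1 shows that $\Lambda(q)\le1/q$.

Let $\lambda_n^-$ and $\lambda_n^+$ be the lower and upper limits, as $T\to\infty$, of the expected number of packets delivered by real time $T$, divided by $T$.

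**Theorem 1.** Fix $q,\sigma_0,\sigma_1$ and $\lambda>0$.

(i) If $q\ge1/2$ and $\lambda\le\lambda^*$, then $\lambda_n^-\to\lambda$ as $n\to\infty$. For every $q\in(0,1)$, the same holds if $\lambda\le\lambda^*/\Lambda(q)$.

(ii) For every $q\in(0,1)$, if $\lambda>\lambda^*$, then $\limsup_n\lambda_n^+<\lambda$.

**Theorem 2.** Fix $q\in(0,1)$, $\sigma_0,\sigma_1$ and $\lambda>0$. For all sufficiently large $n$, the expected total backlog, averaged over the first $N$ steps, tends to infinity with $N$. Equivalently, by Little's law, the long-run mean delay is infinite.

Constants $C,c>0$ depend only on $q,\lambda,\sigma_0,\sigma_1$ unless stated otherwise. We use the following functions of the state:

- $\beta$ is the probability that the step is busy, and $v=\beta/q-1$;
- $d_i$ is the probability that $i$ succeeds, $d=\sum_i d_i$, and $\chi=\beta-d$ is the collision probability;
- $e$ is the fraction of empty nodes, and $m_\ell$ is the fraction with $b_i\le\ell$;
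- $W_i=q^{-b_i}$ and $U_\ell=n^{-1}\sum_iW_i1\{b_i\le\ell\}$.

Write $\Delta$ for a one-step increment and $E_x$ for expectation given the state. A node other than $i$ transmits with probability $\beta-d_i$. Hence
$$E_x\Delta W_i=1\{Q_i>0\}\,v-d_i/\gamma,\qquad |\Delta W_i|\le (W_i/q)\,1\{i\text{ transmits}\},\tag{1}$$
and, for $\ell\ge1$,
$$E_x\Delta U_\ell=(m_\ell-e)v-(1+v)(m_\ell-m_{\ell-1})+O(1/n).\tag{2}$$
Moreover, $E_x|\Delta U_\ell|\le C$ and $E_x(\Delta U_\ell)^2\le C(1+q^{-\ell}/n)$.

The chain $X_s$ need not be positive recurrent. We therefore compactify its state space by allowing $Q_i=\infty$ and $b_i=\infty$, with $q^\infty=0$. The kernel $P$ preserves continuity. So the invariant laws form a compact set, which contains every limit of time-averaged laws. Let $m=\lim_\ell m_\ell$ be the fraction of nodes with finite phase.

We shall often use the following fact, obtained by truncation. Under an invariant law, if $f$ is finite and $\Delta f$ is integrable, then $E\Delta f=0$.

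**Lemma 1.** Fix $n$, a continuous $f$, and $c_1\ge0$, $c_2$ such that $\pi(f)\le c_1\pi(m)+c_2$ for all invariant $\pi$. For each $\delta>0$ there are $L$ and $C_0$ with the following property. If $\psi_s\in[0,H]$ is adapted and $E\sum_{s<N}|\Delta\psi_s|\le H$, then
$$E\max_I\sum_{s\in I}\psi_s\,(f-c_1m_L-c_2-\delta)(X_s)\le C_0H\sqrt N,$$
where $I$ ranges over the subintervals of $[0,N]$, including the empty one.

Proof: The continuous maps $\pi\mapsto\pi(f-c_1m_L)$ decrease with $L$. By compactness, for some $L$ the function $F=f-c_1m_L-c_2-\delta$ satisfies $\pi(F)\le-\delta/2$ for all invariant $\pi$. By compactness again, $\sum_{j<T}P^jF\le0$ everywhere for some $T$. Then $g=T^{-1}\sum_{j<T}\sum_{s<j}P^sF$ is bounded and $F\le g-Pg$. Summation by parts and Doob's inequality give the bound. □

## 3 Queuing Behavior of Input Buffers

### 3.1 Empty Buffers

Many empty nodes act like the infinite population of [5], and they jam the channel.

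**Lemma 2.** For $\varepsilon>0$ there are $T$ and $C_\varepsilon$ such that, for large $n$, the function $g=(ne-\varepsilon n)_+^2$ satisfies
$$P^Tg-g\le-2(ne-\varepsilon n)_++C_\varepsilon.\tag{3}$$
Consequently $\pi((ne-\varepsilon n)_+)\le C_\varepsilon$ for all invariant $\pi$, and $\varepsilon_n:=\sup_\pi\pi(e)\to0$.

Proof: Constants in this proof may depend on $\varepsilon$. Stop the chain when $e<\varepsilon/2$. Until then, in each step, at least two empty nodes receive packets in the first mini-slot with probability at least some $\alpha>0$. Thin these events to obtain independent *marks* of probability exactly $\alpha$, and continue with dummy marks after the stop. A marked step is followed by a certain collision.

Tag one fresh packet at each mark. Draw in advance the phases it would pass through if all its attempts collided. At age $x$, this virtual process has $EW\le x/q$.

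Call a step *blocked* if $d\le\alpha/32$. Let $G=\sum_{Q_i>0}1/W_i$, so that $d\le G\exp(1-G)$. Choose $j_0$ so that $G\ge j_0\alpha q/32$ implies that the step is blocked. Let $s$ be large, and let $H=2^j\lfloor\sqrt s\rfloor$ with $0\le j<j_0$. By Chernoff's and Azuma's inequalities, each of the following fails with probability at most $\exp(-cH)$:

- At least $\alpha H/4$ packets tagged in $[s-2H,s-H)$ have virtual $W\le4H/q$ at step $s$.
- If all steps of $[s-2H,s)$ are blocked, they contain at most $\alpha H/8$ successes.

If both hold and steps $1,\dots,s-1$ are blocked, the surviving packets contribute at least $\alpha q/32$ to $G$. The $j_0$ tagging windows are disjoint. Hence $s$ is the first unblocked step after step 0, and precedes the stop, with probability at most $2j_0\exp(-c\sqrt s)$.

These bounds remain valid if the first $s_0$ steps are conditioned to be marked, in which case steps $1,\dots,s_0$ are blocked. Choose $s_0$ so that the bounds sum to at most $1/2$ over $s>s_0$. Then, from any state, all later steps before the stop are blocked with probability at least $\alpha^{s_0}/2$. Restarting at each unblocked step shows that their expected number is at most $2\alpha^{-s_0}$.

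Now start with $e\ge\varepsilon$ and fix $T$. The stop occurs within $T$ steps with probability $o(1)$ as $n\to\infty$. The expected change of $ne$ over $T$ steps is therefore at most
$$\alpha T/32+2\alpha^{-s_0}-2\alpha T+o(1),$$
which is below $-1$ for suitable $T$. From every state, the change has a second moment bounded in $n$. So (3) follows from $(x+y)_+^2\le x_+^2+2x_+y+y^2$. □

### 3.2 Capture of the Channel

For $L\ge1$, say that node $i$ *holds* the channel if $Q_i>0$, $b_i=0$, and all other phases are at least $L$. Let $T_L$ be the first step at which $i$ is empty or holds. A hold *breaks* if, before $i$ empties, another node transmits while $b_i=1$. During an unbroken hold, $b_i\le1$ and no other node succeeds.

**Lemma 3.**

(a) From any state with $Q_i>0$ and $b_i=0$, node $i$ holds within $L+2$ steps with probability at least $c(n,L)>0$. Hence, from any state, its expected number of successes before $T_L$ is at most $C(n,L)$.

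(b) A hold breaks with probability at most $Cn^2q^L$. Among its first $N\ge2$ steps, and before it breaks or $i$ empties, the expected number of steps that are not successes of $i$ is at most $Cn\log N$.

(c) Suppose that $\lambda\sigma_1<1$, that $b_i=0$, and that no other node has both a finite phase and an infinite queue. Then $T_L<\infty$ almost surely.

Proof: (a) Require that every node receive a packet in each of the $L+2$ steps, and that $i$ transmit in all of them. In steps $2,\dots,L+1$, require all nodes of phase below $L$ to transmit. In the last step, require all nodes other than $i$ to be silent.

(b) During an unbroken hold, $\rho_s=\sum_{j\ne i}q^{b_j}$ is nonincreasing. A collision at step $s$ has probability at most $\rho_s$. Node $i$ then stays in phase 1 for $1/q$ steps on average, so a break follows with probability at most $\rho_s/q$. Each other node spends on average at most $q^{-b}$ steps in phase $b$. Thus
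$$E\sum_s\rho_s^2\le n^2\sum_{b\ge L}q^b,$$
which bounds the probability of a break. Each other node makes $O(\log N)$ expected attempts, and each collision costs $i$ at most $1/q$ steps on average.

(c) By (a), almost surely on $\{T_L=\infty\}$, node $i$ succeeds finitely often and
$$\sum_s1\{s\text{ idle}\}/W_i(s)<\infty.\tag{4}$$
Let $I,S,K$ count the idle steps, successes and collisions up to step $N$. The nodes that can still succeed have finite queues, so $S\le\lambda\sigma_0I+\lambda\sigma_1(S+K)+o(N)$. After a collision without arrivals, all nonempty nodes have positive phase. So each collision is followed by an idle step with probability at least $c(n)$, and $K\le I/c(n)+o(N)$.

It follows that idle steps have positive lower density. By Cauchy–Schwarz, for some random $c'>0$ and all large $N$,
$$c'\log^2N\le\Big(\sum_{1\le s\le N}\frac{1\{s\text{ idle}\}}s\Big)^2\le\sum_{1\le s\le N}\frac{1\{s\text{ idle}\}}{W_i(s)}\sum_{1\le s\le N}\frac{W_i(s)}{s^2}.$$
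Since $EW_i(s)\le1+s/q$, Fatou's lemma shows that the last sum is $O(\log N)$ along a subsequence. This contradicts (4). □

The sets $\{i:b_i=\infty\}$ and $\{i:Q_i=\infty\}$ never change. Each invariant law is therefore a finite mixture of invariant laws under which both sets are fixed. Call such a law *regular* if every node of finite phase has a finite queue.

If the law is not regular, some node $i$ has $b_i<\infty=Q_i$. It succeeds infinitely often, because a finite stationary phase cannot tend to infinity. By Lemma 3(a) and (b), it eventually starts a hold that never breaks. All other phases then tend to infinity, so by stationarity they are infinite. We call this law a *monopoly*. It has $b_i=0$ and $e=\chi=0$.

**Lemma 4.** Every invariant law satisfies
$$\pi(\chi)\le C\log n\;\pi(m)+1/n,\qquad \pi(ev)\le C\sqrt{\varepsilon_n}\,\pi(m).\tag{5}$$

Proof: It suffices to treat a regular law with $m>0$. Balancing the finite queues gives $\pi(d)\le Cm$.

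Take $\ell=O(\log n)$ with $q^\ell\le n^{-2}$. Balancing $\min(b_i,\ell)$ shows that $i$ collides from phases below $\ell$ at rate at most $\ell\pi(d_i)$. Transmissions from all other phases have total probability at most $1/n$. This proves the first bound.

By (1), $\pi(1\{Q_i>0\}v)\ge0$ for each node of finite phase. Hence $\pi(ev)\le m\pi(v)$. The maximum of the finite $W_i$ has drift at least that of a node attaining it, which we choose nonempty if possible. This drift is at least $v-d/\gamma$; if all these nodes are empty, then $v=-1$ and the bound still holds. Thus $\pi(v)\le\pi(d)/\gamma\le Cm$, and
$$\pi(ev)\le C\min(m^2,\varepsilon_n)\le Cm\sqrt{\varepsilon_n}.\qquad □$$

Given a horizon $N$, say that $i$ *drains* from a given step if, until it next empties or step $2N$ is reached, $W_i\le\sqrt N$ and all but at most $\sqrt N$ steps are successes of $i$.

**Lemma 5.** Let $\lambda\sigma_1<1$, and fix $n$ and $\delta>0$. With probability tending to one as $N\to\infty$, every success up to step $N$ by a node with at least $\delta N$ packets is immediately followed by a drain of that node.

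Proof: Fix $i$. We first show, for each $\delta'>0$, that with probability tending to one every success with $W_i\ge\delta'N$ is followed by a drain.

For a state $x$ with $Q_i>0$, let $g_S(x)$ be the probability that all other nodes are silent, multiplied by the probability that $T_L>S$ when the chain is restarted from the outcome of a success of $i$ at $x$. Put $g_S=0$ if $Q_i=0$. These functions are continuous and decrease with $S$. Their limit vanishes almost everywhere under every invariant law. Indeed, under a monopoly of another node the first factor is zero, and in all other cases Lemma 3(c) applies. By compactness, $\sup_\pi\pi(g_S)\to0$.

The expected number of successes with $W_i\ge\delta'N$ that are followed by $T_L>S$ is at most $(\delta'N)^{-1}\sum_{s\le N}Eg_S(X_s)$. The expected number of all successes with $W_i\ge\delta'N$ is at most $2/\delta'$. By Lemma 3(b), the failure probability has upper limit at most
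$$\big(\sup_\pi\pi(g_S)+Cn^2q^L\big)/\delta'.$$
Let $S\to\infty$ and then $L\to\infty$.

Next, divide $[0,N]$ into blocks of $\lfloor\delta N\sigma_0/(4\sigma_1)\rfloor$ steps. For any one packet, the values $W_i<\delta'N$ at its attempts sum to at most $\delta'N/h$. So by Lemma 3(a), the expected time from the start of a block until $i$ empties, holds, or has $W_i\ge\delta'N$ is at most $C(n,L)\delta'N$. Choose $L$ large and then $\delta'$ small. With probability arbitrarily close to one, every block then contains a step at which $i$ is empty, starts a drain, or has $W_i\ge\delta'N$.

Consider now a success with $Q_i\ge\delta N$. Its nonempty period contains an earlier full block on which $Q_i\le\delta N/2+C$. No drain starts in that block, because by the law of large numbers a draining queue rises by only $o(N)$. So $W_i\ge\delta'N$ somewhere in the block. The next success of $i$ starts a drain, which covers the rest of the nonempty period. □

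## 4 Fluid Model of the Network

Let $n\to\infty$ and $N=q^{-J}\ge N_0(n)$, with $J$ an integer. We choose $N_0(n)$ so large that the errors from our applications of Lemma 1, all with $H=n$ and $\delta=1/n$, are $o(N)$. We also require the following with probability at least $1-1/n$:

- Each node receives at most $\lambda\sigma_1u/n+N/n^2$ packets in every stretch of $u$ steps within $[0,2N]$. In particular, $Q_i\le CN/n$.
- If $\lambda\sigma_1<1$, the conclusion of Lemma 5 holds with $\delta=n^{-2}$.

For $t\in[0,1]$ and $k\in\mathbb Z$, let $p_k(t)$ be the fraction of nodes in phase $J+k$ at step $\lfloor Nt\rfloor$. Let $x_k(t)$ be their total backlog divided by $N$. Let $Q(t),B(t),D(t)$ be the total backlog, the number of busy steps and the number of successes, each divided by $N$. Put $r_k=q^k$.

A node in phase $J+k$ transmits with probability $r_k/N$. If we stop when some $Q_i$ exceeds $CN/n$, each scaled process is a Lipschitz compensator plus a martingale of variance $O(1/n)$. Thus every sequence has a subsequence converging in law, uniformly on $[0,1]$ in each coordinate. We call the limit a *fluid limit*.

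In the limit, write $\beta=B'$ and $v=\beta/q-1$. All coordinates start at zero, and almost everywhere
$$\begin{aligned}p_k'&=-r_kp_k+\beta r_{k-1}p_{k-1},\\ x_k'&=-r_kx_k+\beta r_{k-1}x_{k-1}+\lambda\sigma(\beta)p_k,\\ Q'&=\lambda\sigma(\beta)-D',\qquad D'\le\beta,\qquad \textstyle\sum_kx_k\le Q.\end{aligned}\tag{6}$$
The expected fraction of nodes that ever pass phase $J+k$ is at most $r_k$, so no mass escapes to $k=+\infty$. Put $p_*=1-\sum_kp_k$. This is the mass of nodes whose backoff is negligible on the scale $N$.

**Lemma 6.** In every fluid limit, $w(t):=\sum_kp_k(t)/r_k$ equals $\int_0^tv$. Moreover, $vp_*=0$ and $v\ge0$ almost everywhere.

Proof: By Lemmas 1 and 2, the time average of $e$ vanishes. So (2) gives
$$\sum_{j\le k}\frac{p_j(t)}{r_j}=\int_0^t\Big[v\Big(1-\sum_{j>k}p_j\Big)-(1+v)p_k\Big].$$
Letting $k\to\infty$ gives $w=\int v$. Letting $k\to-\infty$ gives $\int_0^tvp_*=0$ for all $t$.

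Suppose that $v(t_0)<0$ at a Lebesgue point $t_0<1$. For each $j$, run the first equation of (6) from mass $p_j(t_0)$ at level $j$, with no input from below. Let $\tilde p\le p$ be the sum of these solutions. Then $G=1-\sum_k\tilde p_k$ is nondecreasing, and $(\sum_k\tilde p_k/r_k)'=v(1-G)$. Comparison with $w$ gives
$$\int_{t_0}^{t_0+y}vG\ge0.\tag{7}$$
Either $G(t_0)>0$ or some $p_j(t_0)>0$. Since $\beta(t_0)<1$, in both cases $G(t_0+y)\ge c'y$ for some $c'>0$ and all small $y$. Hence $G(t_0+y)\le4G(t_0+y/2)$ along some sequence $y\to0$, since otherwise $G(t_0+y)=O(y^2)$. Along that sequence, the integral in (7) is at most $(v(t_0)/8+o(1))\,y\,G(t_0+y)<0$, a contradiction. □

The following change of variables diagonalizes (6) at $\beta=q$. Let $(\omega_j)_{j\ge0}$ be the probability distribution with $(1-q^j)\omega_j=q\omega_{j-1}$. Summation and induction give
$$\sum_jq^j\omega_j=h,\qquad(q^{-j}-1)\omega_j=\sum_{i<j}\omega_i.$$
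Define
$$\nu_k=\sum_j\omega_jp_{k-j},\qquad\eta_k=\frac{r_k}{\lambda\sigma(q)}\sum_j\omega_jx_{k-j},\qquad Y=\sum_kr_kx_k=\frac{\lambda\sigma(q)}h\sum_k\eta_k.$$
Put $\kappa=q(\sigma_1-\sigma_0)/\sigma(q)\in[0,1)$. Since $\beta\omega_{j-1}=(1+v)(1-q^j)\omega_j$, equations (6) become
$$\frac{\nu_k'}{r_k}=-\nu_k+v\sum_{j<k}\nu_j,\qquad\frac{\eta_k'}{r_k}=-\eta_k+(1+\kappa v)\nu_k+v\sum_{j<k}q^{k-j}\eta_j.\tag{8}$$

**Lemma 7.** Let $\lambda\sigma_1<1$, and let $\bar\beta=\operatorname{ess\,sup}\beta$. Then $Q=\sum_kx_k$, and
$$\eta_k\le C\nu_{k+1},\qquad Y\le\lambda\sigma(\bar\beta)\Lambda(q)/h,\qquad D'=(1-\beta)Y+\lambda\sigma(\beta)p_*.\tag{9}$$

Proof: Before the limit, let $A_i$ be the number of steps since the HOL packet of $i$ reached the head of its queue. By Lemma 5, a node with $Q_i>\lambda\sigma_1A_i/n+3N/n^2$ is draining. Two nodes with more than $3\sqrt N$ packets cannot drain simultaneously. So there is at most one such node, and its queue is at most $CN/n$.

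The time that a packet spends in phases with $W\le\tau$ is dominated by a sum of independent geometric variables with means at most $\tau,q\tau,q^2\tau,\dots$. Hence, at any fixed step,
$$\Pr\{W_i\le\tau,\ A_i\ge u\}\le C\exp(-cu/\tau).$$
Take $\tau=Nq^{-k}$ and $u=Nq^{-k/2}$ with $k\le0$. In the limit, for each $t$,
$$E\big(x_k-Cq^{-k/2}p_k\big)_++E\Big(Q-\sum_{j>k}x_j-Cq^{-k/2}\Big)_+\le C\exp(-cq^{k/2}).\tag{10}$$
Letting $k\to-\infty$ gives $Q=\sum_kx_k$.

Let $p^{l,s}$ solve the first equation of (6) from unit mass at level $l$ and time $s$, with no input from below. For $k\ge l$, variation of constants gives
$$p_k(t)=\int_0^t\beta(s)r_{l-1}\,p_{l-1}(s)\,p_k^{l,s}(t)\,ds,$$
$$x_k(t)\le\int_0^t\beta(s)r_{l-1}\big[x_{l-1}(s)+\lambda\sigma(\bar\beta)(t-s)p_{l-1}(s)\big]p_k^{l,s}(t)\,ds.$$
By (10) and the first of these formulas, the contribution of $x_{l-1}$ tends to zero almost surely as $l\to-\infty$. Since $v\ge0$, Lemma 9 in Appendix 1 applies to each $p^{l,s}$ after rescaling time. Fatou's lemma then gives the two inequalities in (9). As $Y$ is bounded, we may sum the equations for $x_k$, which gives the formula for $D'$. □

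The condition $p_*=0$ still permits $o(n)$ nodes in low phases, and these could cause many collisions. The next lemma shows that they cannot raise $\beta$ above $q$.

**Lemma 8.** Let $\lambda\sigma_1<1$. Almost everywhere on $\{v>0\}$, we have $\beta\le(1-\beta)Y$.

Proof: We work before the limit. Put $\xi=(\log n)^{-2}$ and
$$Z_\ell=\xi+\frac1n\sum_i\min(1,q^{b_i-\ell}),\qquad\varphi_\ell=\frac1n\sum_{b_i\ge\ell}q^{b_i-\ell}.$$
Since $Z_\ell-Z_{\ell-1}=h\varphi_\ell$, we have $\sum_\ell\varphi_\ell/Z_\ell\le C\log\log n$. There are at least $c\log n$ values of $\ell$ for which $\tau=q^{-\ell}$ lies in $[Nn^{-1/2},Nn^{-1/4}]$. For one of them,
$$E\sum_{s<N}\varphi_\ell/Z_\ell=o(N).\tag{11}$$
Fix this $\ell$, drop the subscript, and put $\theta=1-\xi/Z$.

We have $E_x|\Delta Z|\le\varphi/\tau$. So over $N$ steps, the expected total variations of $1/Z$ and $\theta$ are at most $\sqrt n/\xi^2$. Also $m_L\le Z$ for the values of $L$ supplied by Lemma 1, if $N_0(n)$ is large. Lemmas 1 and 4 with $\psi=1/Z$ now give
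$$\sum(1-\theta)\chi=o(N),\qquad\sum ev/Z\le o(N).\tag{12}$$
Here and below, the estimates hold in probability, uniformly over subintervals of $[0,N]$.

Let $\Psi=U_\ell/Z\in[0,\tau]$. Then $\Delta\Psi=(\Delta U_\ell-\Psi_{s+1}\Delta Z)/Z$. By (2) and $0\le Z-\xi-m_\ell\le\varphi$,
$$E_x\Delta\Psi=\theta v-ev/Z+O\big(\varphi/Z+1/(n\xi)\big).$$
The martingale part of $\Psi$ has variance at most $CN\tau/\xi=o(N^2)$. With (11) and (12), this gives $\sum\theta v\le o(N)$.

Pass to a subsequence along which the scaled partial sums of $\theta(1-\beta)$, $\theta\beta$ and $\theta d$ also converge. Call the derivatives of their limits $\iota,\hat b,\hat d$. We have shown that
$$0\le\iota\le1-\beta,\qquad\hat b\le\gamma\iota,\qquad\beta-\hat b=D'-\hat d.\tag{13}$$

We claim that $\hat d\ge Y\iota$. Fix a time interval and a finite set of indices $k$. Sum $\theta Q_i/N$ over the successes from the phases $J+k$ in this interval. Up to $o(1)$, the sum is at least $\int\sum_kr_kx_k\iota$, because its martingale part has variance $O(1/n)$. Successes with $Q_i<N/n^2$ contribute $o(1)$.

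Each remaining success starts a drain, so its $Q_i$ packets leave within $CN/n$ steps. No packet is counted twice, because $W_i\le\sqrt N$ during a drain. Evaluating $\theta$ at each packet's departure changes the sum by at most $C/n$ times the total variation of $\theta$, which is $o(1)$. This proves the claim.

Where $v>0$ we have $p_*=0$, so (9) and (13) give
$$\beta\le\gamma\iota+Y(1-\beta-\iota)\le(1-\beta)\max(\gamma,Y).$$
Since $\beta>q$ means $\beta>(1-\beta)\gamma$, the lemma follows. □

## 5 Analysis of Exponential Backoff

### 5.1 Stable Throughput Condition

Proof of Theorem 1: Suppose that $\lambda\le\lambda^*$, so that $\lambda\sigma_1<1$. Consider a fluid limit with $\bar\beta>q$. Lemmas 7 and 8 give $\bar\beta<1$ and $\bar\beta/(1-\bar\beta)\le\lambda\sigma(\bar\beta)\Lambda(q)/h$. Since $\beta/\sigma(\beta)$ increases with $\beta$,
$$1<\frac h{1-\bar\beta}\le\frac{\lambda\Lambda(q)}{\lambda^*}.\tag{14}$$
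This is impossible if $\lambda\le\lambda^*/\Lambda(q)$.

If $q\ge1/2$, Appendix 1 gives $\Lambda(q)<1+10^{-4}$. Then (14) implies $0\le v\le2\cdot10^{-4}h$. On $\{v>0\}$, Lemma 8 and $\lambda\sigma(q)\le q$ give
$$\sum_k\eta_k\ge\frac{h\beta}{q(1-\beta)}=1+\frac v{1-\beta}\ge\sum_k\nu_k+\frac vh.$$
Therefore, almost everywhere,
$$v\sum_k(\nu_k-\eta_k)\le-v^2/h.\tag{15}$$
Lemma 10 in Appendix 2 now gives $v=0$, contrary to $\bar\beta>q$.

Under either hypothesis of (i), every fluid limit thus has $v=0$. Then $w=0$ and all $p_k$ vanish. By Lemma 7, all $x_k$ and $Q$ vanish.

Suppose instead that $\lambda>\lambda^*$, and that $Q(t)=0$ for some $t>0$. Then $x_k(t)=0$ for all $k$, so (6) forces $p_k=0$ on $[0,t]$. By Lemma 6, $\beta=q$ on $[0,t]$. Hence $Q(t)\ge(\lambda\sigma(q)-q)t>0$, a contradiction. Thus $Q>0$ on $(0,1]$ in every fluid limit.

It remains to return to real time. Given $T$, let $N$ be the least power of $1/q$ with $\sigma_0N\ge T$. Then $T$ corresponds to a fluid time in $[q\sigma_0/(2\sigma_1),1]$. The scaled backlog is uniformly integrable, since it is bounded by the scaled arrivals.

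If (i) failed, then along some sequence $n\to\infty$ we could choose $T_n$ with $N\ge N_0(n)$ and expected backlog at least a fixed multiple of $T_n$. If (ii) failed, we could choose such $T_n$ with expected backlog $o(T_n)$. Either choice contradicts the corresponding property of the fluid limits. □

The proof also identifies the operating point. In case (i), the long-run fraction of busy steps tends to $q$ as $n\to\infty$, however small the fixed rate $\lambda$ is.

### 5.2 Bounded Delay Condition

Proof of Theorem 2: If the conclusion fails for some $n$, a limit of time-averaged laws is an invariant law with finite mean backlog. Let $E$ denote expectation under it. All phases are finite, since a node of infinite phase only accumulates packets. For $b\ge1$, stationarity gives
$$E[Q_i;b_i=b]\ge(1-q^b)\Big(E[Q_i;b_i=b]+\frac{\lambda\sigma_0}n\Pr\{b_i=b\}\Big).$$
Thus $\bar W=n^{-1}\sum_iW_i$ has a finite mean $M$, and all increments used below are integrable.

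For a nonempty node, $E_x\Delta(W_i^2)\ge W_i((\beta-d_i)/q^2-1)$, and $d_i\le1/W_i$. Balancing $W_i^2$ gives $E[W_i\beta]\le q^2EW_i+1$. Hence
$$E[\bar Wv]\le-hM+1/q.\tag{16}$$
By (1), $E_x\Delta\bar W\le v+e$ and $E_x(\Delta\bar W)^2\le C(1+\bar W/n)$. Balancing $\bar W^2$ gives
$$E[\bar W(v+e)]\ge-C(1+M/n).\tag{17}$$

Apply Lemma 2 with $\varepsilon=h/2$. Over $T$ steps, $ne$ rises by at most $T$, and the expected absolute change of $\bar W$ is at most $T/q$. Balancing $\bar Wg$ over $T$ steps therefore gives
$$2E[\bar W(ne-\varepsilon n)_+]\le CM+CE(ne-\varepsilon n+T)_+^2\le CM+Cn.$$
So $E[\bar We]\le(h/2+C/n)M+C$. Together with (16) and (17), this shows that $M\le C$ for large $n$.

Suppose that such laws exist for arbitrarily large $n$. By Cauchy–Schwarz, the attempt rate satisfies $G\ge n(1-e)^2/\bar W$, which tends to infinity in probability. Since $d\le G\exp(1-G)$, we get $Ed\to0$. But balancing the queues requires $Ed\ge\lambda\sigma_0$, a contradiction. □

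## 6 Conclusion

For identical nodes and $q\ge1/2$, the large-network stable throughput region of 1P-CSMA with exponential backoff is $\lambda\le q/(q+a)$. For every $q$ and every fixed positive rate, the mean delay is infinite in all sufficiently large networks. This confirms the prediction of [1] that a stable throughput region survives as $n\to\infty$, although both regions differ from those obtained under independence.

The theorems let time tend to infinity before $n$ and give no useful rate of convergence, so they need not describe simulations of small networks. Theorem 1 does not assert positive recurrence, or exactly zero loss, for a fixed $n$. For $q<1/2$, it leaves the rates between $\lambda^*/\Lambda(q)$ and $\lambda^*$ undecided.

## Appendix 1. Service Time Distribution in a Time-Varying Channel

**Lemma 9.** Let $(p_k)_{k\ge0}$ solve the first equation of (6) from unit mass at level 0, with $p_k=0$ for $k<0$ and $q\le\beta(t)\le1$. Then $\nu_k=\sum_j\omega_jp_{k-j}$ satisfies
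$$t\sum_kr_k\nu_k\le\Lambda(q)\sum_k\nu_k,\qquad tr_k\nu_k\le\frac{\nu_{k+1}}{qh}.$$

Proof: Put $s_k=r_kt$ and $\rho_k=\nu_ke^{s_k}/r_k$. By (8), $\rho_k'=ve^{s_k}\sum_{j<k}\nu_j$. The initial values $\omega_k/q^k$ increase with $k$. We show by induction that $\rho_k(t)$ is nondecreasing in $k$ for all $t$.

Assume that $\rho_0\le\dots\le\rho_k$ at all times. Since $s/(e^{hs}-1)$ decreases with $s$,
$$\sum_{j<k}s_je^{-s_j}=\sum_{j<k}\frac{s_j}{e^{hs_j}-1}\big(e^{-s_{j+1}}-e^{-s_j}\big)\le\frac{s_ke^{-s_k}}{e^{hs_k}-1}.$$
Hence $(e^{hs_k}-1)\sum_{j<k}\nu_j\le\nu_k$, and
$$(\rho_{k+1}-\rho_k)'=ve^{s_{k+1}}\Big[\nu_k-(e^{hs_k}-1)\sum_{j<k}\nu_j\Big]\ge0.$$
This completes the induction.

Now $t\nu_k=\rho_ks_ke^{-s_k}$, with $\rho_k=0$ for $k<0$. Since $\rho_k$ increases and $s_k$ decreases, Chebyshev's association inequality with weights $s_ke^{-s_k}$ gives the first bound. The second follows from $\nu_{k+1}\ge qe^{hs_k}\nu_k$. □

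Summing $(1+hs_k)s_ke^{-s_k}\le s_{k+1}e^{-s_{k+1}}/q$ over $k\in\mathbb Z$ shows that $\Lambda(q)\le1/q$.

For a sharper bound, put $y_0=2\pi/\ln(1/q)$. Poisson summation gives, for $j=1,2$,
$$\sum_{k\in\mathbb Z}(xq^k)^je^{-xq^k}=\frac1{\ln(1/q)}\sum_{l\in\mathbb Z}\Gamma(j+ily_0)\,x^{-ily_0}.$$
We have $\Gamma(2+iy)-\Gamma(1+iy)=iy\Gamma(1+iy)$ and $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$. If $q\ge1/2$, then $y_0>9.06$. The function $y|\Gamma(1+iy)|$ decreases for $y\ge9$. It is below $4.6\cdot10^{-5}$ at $y=9.06$, and its values at the higher multiples of $9.06$ sum to less than $10^{-9}$. Therefore
$$\Lambda(q)-1\le\frac{2\sum_{l\ge1}ly_0|\Gamma(1+ily_0)|}{1-2\sum_{l\ge1}|\Gamma(1+ily_0)|}<10^{-4}.$$

## Appendix 2. Lyapunov Function for the Fluid Model

**Lemma 10.** Let $q\ge1/2$, $\lambda\sigma_1<1$ and $\epsilon=2\cdot10^{-4}$. If a fluid limit satisfies $0\le v\le\epsilon h$ and (15), then $v=0$ almost everywhere.

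Proof: *Weights.* Put $\mu_k=1-\sum_{j\ge k}\nu_j$. Since $vp_*=0$, equation (8) gives $\nu_k'=r_k(v\mu_k-\nu_k)$. We first show that
$$\mu_k>0,\qquad u_k:=\nu_k/\mu_k\le2\epsilon h.\tag{18}$$
This holds for large $k$, because $\nu_k\le\epsilon hr_k$. Suppose that it holds for all indices above $k$. Then
$$\mu_{k+1}'\ge-v\sum_{j>k}r_j\mu_j\ge-r_k\mu_{k+1}/4.$$
So $\mu_k(s)\le e^{r_k(t-s)/4}\mu_{k+1}(t)$ for $s\le t$. Integrating the equation for $\nu_k$ gives $\nu_k\le\frac43\epsilon h\mu_{k+1}$. Since $\mu_{k+1}=\mu_k+\nu_k$, this proves (18) for $k$.

*The function.* Define
$$z_k=\nu_k-\eta_k,\qquad y_k=\frac{\nu_k-\nu_{k+1}}h,\qquad f_k=y_k-z_k,\qquad\zeta_k=\kappa\nu_k+\sum_{j<k}q^{k-j}\eta_j.$$
Write a dot for $r_k^{-1}d/dt$, and omit the index $k$. By (8),
$$\dot\eta=z+v\zeta,\qquad\dot z=-\eta-2z+v(\mu-\zeta),$$
$$\dot y=-\nu-qy+v(\mu-\gamma\nu),\qquad\dot f=hz-qf+v(\zeta-\gamma\nu).$$
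Let
$$F=\eta^2+z^2+2f^2-y^2/3\ge\eta^2,\qquad H=\sum_k\frac{F_k}{2r_k\mu_k}.$$
By (9) and (18), the derivative of the $k$th term is bounded by $C(\nu_k+\nu_{k+1})$. So $H$ is finite and may be differentiated term by term.

Use the inner product $\langle a,b\rangle=\sum_ka_kb_k/\mu_k$ and its norm, and put
$$R^2=\|z\|^2+\|f\|^2,\qquad S^2=\frac1h\sum_k\nu_ku_k^2,\qquad V^2=\frac{v^2}h.$$
Cauchy–Schwarz with $\sum\nu_k\le1$, the bound (18), and the monotonicity of $\mu_k$ in $k$ give, respectively,
$$\frac vh\|\nu\|^2\le VS,\qquad\|u\nu\|\le0.02\,hS,\qquad\|\zeta\|\le\frac{\|\nu\|+R}h.\tag{19}$$
Since $\sum_ky_k=0$,
$$\begin{aligned}H'={}&-2\|z\|^2+2h\langle z,f\rangle-2q\|f\|^2+\tfrac q3\|y\|^2+\tfrac13\langle y,\nu\rangle+v\sum_kz_k\\&+v\langle\zeta,\nu-2z+2f\rangle+\tfrac{v\gamma}3\langle\nu,z-5f\rangle-\sum_k\frac{F_k\dot\mu_k}{2\mu_k^2}.\end{aligned}\tag{20}$$

*The first line of (20).* Summation by parts gives
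$$\langle y,\nu\rangle=\frac h2\|y\|^2-\frac1{2h}\sum_k\frac{\nu_k\nu_{k+1}^2}{\mu_k\mu_{k+1}}.$$
Use $\nu_{k+1}^2\ge\nu_k^2-2h\nu_ky_k$ together with (18), (19), $\|y\|\le\sqrt2R$ and $h\le1/2$. This yields
$$\tfrac13\langle y,\nu\rangle\le\tfrac h6\|y\|^2-0.166\,(S^2-0.03\,SR).$$
Moreover,
$$2z^2-2hzf+2qf^2-\tfrac{1+q}6(z+f)^2\ge\tfrac13(z^2+f^2).$$
Indeed, the left side is affine in $q$, and the inequality holds at $q=1/2$ and at $q=1$. With (15), the first line is at most
$$-R^2/3-V^2-0.166\,(S^2-0.03\,SR).\tag{21}$$

*The second line of (20).* Put $G_k=\sum_{j\ge0}q^j\nu_{k+j}$. By (18),
$$\dot\mu\ge G-1.001\,v\mu/h,\qquad0\le G\le2.01\,\epsilon\mu.$$
Also $hG_k=\nu_k-\tilde y_k$, where $\tilde y_k=h\sum_{j\ge0}q^{j+1}y_{k+j}$. By (18), $\|\tilde y\|\le1.001\|y\|\le1.5R$. Since $F\ge\eta^2\ge0.99\nu^2-100z^2$, it follows from (19) that
$$-\sum_k\frac{F_kG_k}{2\mu_k^2}\le-0.495\,(S^2-0.03\,SR)+0.021R^2.\tag{22}$$
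Next, $\sum_kF_k/\mu_k\le\|\nu\|^2+2\|\nu\|R+2R^2$. So the remaining terms of the second line are at most
$$\begin{aligned}&\frac vh\Big[(\|\nu\|+R)(\|\nu\|+3R)+2\|\nu\|R+0.501\big(\|\nu\|^2+2\|\nu\|R+2R^2\big)\Big]\\&\qquad\le\frac vh\big(1.55\|\nu\|^2+255R^2\big)\le1.55\,VS+0.052R^2.\end{aligned}\tag{23}$$

Adding (21)–(23) and using $0.02\,SR\le0.01(S^2+R^2)$, we obtain
$$H'\le-V^2+1.55\,VS-0.65\,S^2\le-V^2/20.$$
Since $H(0)=0$ and $H\ge0$, it follows that $V=0$ almost everywhere. □
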